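# Limits of Golomb Ruler Sampling Patterns in Compressive and Noncompressive Power Spectral Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-coset sampler with $q$ channels supplies at most $q(q-1)+1$ equations for the powers in $L$ subbands. Golomb rulers have been proposed as sampling patterns that make full use of them. This paper bounds what that proposal can achieve. For large $q$, Singer and Bose rulers give a rank deficient system at every $L\ge 7q^2/\ln q$ that does not divide the ruler's modulus. If $L$ is also a power of two, they fail to determine some spectrum with at most $7q^2/\ln q$ active subbands. We then consider any fixed integer pattern that determines every $s$-sparse spectrum, among non-negative spectra, at every $L$. If it has $n$ positive lags, then at most $120(n-s+1)$ of the lags $1,\dots,s$ are missing. Consequently $q^2\ge2.0017s$, so no such pattern attains the equation count $q(q-1)=2s$, even asymptotically.

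## 1 Introduction

Multi-coset (MC) sampling keeps $q$ out of every $L$ Nyquist samples of a signal. The retained offsets form the *sampling pattern* $C$, and their differences are its *lags*. For a wide-sense stationary input, each lag gives a linear equation for the powers in $L$ subbands.

Lexa, Davies and Thompson [1] built two power spectral density (PSD) estimators on these equations. The *noncompressive* estimator uses least squares and needs a system of full column rank. The *compressive* estimator uses non-negative least squares (NNLS) and needs an $s$-sparse spectrum to be the only non-negative solution. Counting equations gives their tradeoffs

$$q(q-1)+1\ge L\qquad\text{and}\qquad q(q-1)+1\ge 2s. \tag{1}$$

Both are conditional on finding a suitable pattern. For both, they recommend short Golomb rulers, that is, patterns whose nonzero lags are all distinct.

In this paper, we ask whether suitable patterns exist near the boundary of (1) when $q$ is large. We first study the classical rulers of asymptotically minimum length, and then arbitrary patterns in the compressive case. All the obstructions occur with exact correlations, so a longer observation does not remove them.

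### 1.1 Related work

Full rank is equivalent to the lags covering every residue modulo $L$; see the discussion of circular sparse rulers in [3]. In the compressive case, the consecutive lags $1,\dots,s$ suffice [2]. Such lags can be produced with $q^2\le(2.6458+o(1))s$ [5], and Leech showed that they require $q^2\ge(2.434-o(1))s$ [4]. Leech's bound does not cover patterns that use nonconsecutive lags in place of missing ones. For those, we know of no general bound asymptotically stronger than (1).

The same gap appears in direction finding. Liu and Vaidyanathan [6] give a sufficient condition for local identifiability in terms of consecutive lags, and a necessary one in terms of distinct lags. Ambiguities of individual arrays are studied in [7, 8] and, recently, by Pesavento [9], who names the contribution of nonconsecutive lags as a direction for further work.

Several of our tools are established. Equally spaced ambiguous configurations appear in [7], and residue class obstructions in [10]. The last step of Section 3.4 is the cosine argument of [4]. Character sums have been used for other aperiodic properties of Singer sets [16], and the estimate we use is due to Katz [15].

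### 1.2 Main contribution

The first contribution is an analysis of Singer and Bose rulers at periods that do not divide their modulus. There they miss the noncompressive tradeoff by an unbounded factor, and we find their limiting rank. At power-of-two periods they also miss the compressive tradeoff by an unbounded factor.

The second contribution is a structure theorem for integer patterns that work at all periods. If such a pattern recovers nearly one subband per positive lag, then its lags are nearly consecutive, whatever its length. This improves the leading constant in the compressive bound (1).

## 2 Ambiguities in multi-coset correlations

Let $C\subset\mathbb Z$ have $q\ge2$ elements. Put $D=C-C$ and $|D|=2n+1$, and write $e(t)=e^{2\pi\mathrm i t}$. As in [1], the input is real. A *spectrum* is therefore a non-negative vector $\mathbf v$ indexed by $\mathbb Z_L$, with $v_l=v_{-l}$. The measured correlations are

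$$u(x)=\sum_{l\in\mathbb Z_L}v_l\,e(-xl/L),\qquad x\in D, \tag{2}$$

or $\mathbf u=\mathbf\Psi\mathbf v$. Offsets are reduced modulo $L$ when necessary. Distinct characters are linearly independent, so

$$\operatorname{rank}\mathbf\Psi=|D \bmod L|.$$

Let $s(C)$ be the largest $s$ such that, **for every $L$**, each spectrum with at most $s$ nonzero entries is the only spectrum with its correlations. This is the guarantee that consecutive lags provide for NNLS. An ambiguity at $L$ persists at all multiples of $L$, so restricting to large even $L$ does not change $s(C)$.

A *null measure* is a nonzero, real, even measure $\nu$, finitely supported in $\mathbb Q/\mathbb Z$, whose transform $\widehat\nu(x)=\sum_\theta\nu(\theta)e(-x\theta)$ vanishes on $D$. On any grid containing its support, its positive and negative parts are different spectra with the same correlations. One of these parts has at most half of the atoms. Hence

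$$\text{no null measure has at most }2s(C)+1\text{ atoms.} \tag{3}$$

For example, suppose that $D$ misses a residue $r$ modulo $k$. It then also misses $-r$, so

$$\nu=\sum_{j=0}^{k-1}\cos(2\pi rj/k)\,\delta_{j/k} \tag{4}$$

is a null measure.

## 3 Limits on the sampling pattern

### 3.1 Singer and Bose rulers

Let $p$ be a prime power. The constructions of Singer [11] and Bose [12] each use a subset $S$ of a cyclic group $G$ of order $N$.

| | $G$ | $S$ | $N$ | $q$ |
|---|---|---|---|---|
| Singer | $\mathbb F_{p^3}^*/\mathbb F_p^*$ | $\{y:y+y^p+y^{p^2}=0\}$ | $p^2+p+1$ | $p+1$ |
| Bose | $\mathbb F_{p^2}^*$ | $\{y:y+y^p=1\}$ | $p^2-1$ | $p$ |

For any generator $g$ and any $\beta\in G$, the set

$$C=\{c\in\{0,\dots,N-1\}:\beta g^c\in S\}$$

is a Golomb ruler. Its length is less than $N<q^2$, which is asymptotically optimal [13]. Our results hold uniformly in $g$ and $\beta$.

Call $y\in G$ *generic* if it is not represented by an element of $\mathbb F_p$. For generic $y$, there is exactly one $\sigma\in S$ with $y\sigma\in S$. Solving the two linear equations gives

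$$\sigma(y)=y^p-y^{p^2}\quad\text{(Singer)},\qquad \sigma(y)=\frac{1-y^p}{y-y^p}\quad\text{(Bose)}.$$

For an integer $x$ with $g^x$ generic, define $w(x)\in\{0,\dots,N-1\}$ by $\beta g^{w(x)}=\sigma(g^x)$. This is the only mark from which the lag $x$ could start. Thus

$$x\in D\iff 0\le w(x)+x<N. \tag{5}$$

The next lemma, proved in the Appendix, says that shifts of $w$ behave independently.

**Lemma 1.** *Let $t_1,\dots,t_J$ be distinct modulo $N$, with $J\ge1$. Let $a_0,\dots,a_J$ be integers, not all divisible by $N$. Then*

$$\frac1N\sum_{x}e\left(\frac{a_0x+\sum_{i=1}^J a_iw(x+t_i)}{N}\right)=O\left(\frac{J^2}{\sqrt p}\right)$$

*with an absolute implied constant. The sum is over those $x\in\mathbb Z_N$ for which every $g^{x+t_i}$ is generic.*

The excluded $x$ form a fraction $O(J/p)$ of $\mathbb Z_N$.

### 3.2 Noncompressive estimates (rank deficiency)

**Theorem 1.** *Let $C$ be a Singer or Bose ruler, and suppose that $L$ does not divide $N$.*

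*(a) If $q\to\infty$, $L<N$ and $L/N\to\lambda\in(0,1]$, then*

$$\frac{\operatorname{rank}\mathbf\Psi}{L}\longrightarrow 1-\int_0^1\prod_{i\in\mathbb Z}\min\{1,\lambda|t+i|\}\,dt.$$

*(b) If $q$ exceeds an absolute constant and $L\ge7q^2/\ln q$, then $\operatorname{rank}\mathbf\Psi<L$.*

*Proof.* Since $|D|\le N$, we may assume $L<N$ in both parts. The only possible lags congruent to $x$ modulo $L$ are $x+iL$ with $i$ in

$$I(x)=\{i\in\mathbb Z:|x+iL|<N\}.$$

These are distinct modulo $N$. Indeed, two congruent ones would differ by exactly $N$, forcing $L\mid N$. So Lemma 1 applies to the shifts $iL$, $i\in I(x)$. As $x$ runs through $[0,L)$, each endpoint of $I(x)$ changes at most once. Hence $[0,L)$ splits into at most three intervals on which $I(x)$ is constant.

(a) Pass to a subsequence on which these index sets are fixed and the endpoints of the intervals, divided by $N$, converge. Fix one of the index sets $I$. By Lemma 1 and Weyl's criterion, the points

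$$\Big(\frac xN,\ \Big(\frac{w(x+iL)}N\Big)_{i\in I}\Big),\qquad x\in\mathbb Z_N,$$

become uniformly distributed in the unit cube. The nongeneric $x$ are negligible.

By (5), the residue $x$ is missed exactly when each $w(x+iL)/N$ lies in an end interval of length $|x+iL|/N$. In the limit these conditions define a polytope. Its cross-section at $x=tL$ has volume $\prod_{i\in I}\lambda|t+i|$. Integrating over the three intervals gives the stated proportion of missed residues. The limit does not depend on the subsequence.

(b) Put $\kappa=\lceil N/L\rceil\le 1+(\ln q)/7$. Choose an interval $X\subset[L/4,L/2)$ of at least $L/13$ integers on which $I(x)=I$ is constant. For $i\in I$, let $b_i=\min_{x\in X}|x+iL|$, and set

$$A_i=[N-b_i,N)\quad(i\ge0),\qquad A_i=[0,b_i)\quad(i<0).$$

By (5), it suffices to find $x\in X$ with $w(x+iL)$ defined and in $A_i$ for all $i\in I$.

Every interval $A$ of $b$ residues supports a function $f_A\ge0$ on $\mathbb Z_N$ whose mean is at least $b/(2N)$ and whose Fourier coefficients have absolute sum $1$. To obtain it, translate $1_U*1_U/|U|$, where $U$ is an interval of $\lceil b/2\rceil$ residues, and use Parseval's identity. Expanding in characters and applying Lemma 1 gives

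$$\frac1N\sum_x f_X(x)\prod_{i\in I}f_{A_i}\big(w(x+iL)\big)\ \ge\ \frac{1}{26\kappa}\prod_{i\in I}\frac{b_i}{2N}-O\left(\frac{\kappa^2}{\sqrt p}\right), \tag{6}$$

where the sum again omits the nongeneric $x$.

Write $j=i$ for $i\ge0$ and $j=|i|-1$ for $i<0$. Then $0\le j<\kappa$ and $b_i/N\ge(j+1/4)/\kappa$, and each $j$ occurs at most twice. Therefore

$$\prod_{i\in I}\frac{b_i}{2N}\ \ge\ \left(\prod_{j=0}^{\kappa-1}\frac{j+1/4}{2\kappa}\right)^2\ge\left(\frac{\kappa!}{4\kappa(2\kappa)^\kappa}\right)^2\ge\frac{(2e)^{-2\kappa}}{16\kappa^2}.$$

Since $2\ln(2e)/7<0.484$, the main term in (6) exceeds $q^{-0.49}$ for large $q$. The error is $O(q^{-1/2}\ln^2q)$. The sum is thus positive, and some residue is missed. ∎

For comparison, choose $q$ distinct offsets uniformly at random, and fix a nonzero residue $r$. If the first $\lfloor q/2\rfloor$ offsets do not produce $r$, each later offset produces it with conditional probability at least $\lfloor q/2\rfloor/L$, until one does. The probability of rank deficiency is therefore at most $L\exp(-\lfloor q^2/4\rfloor/L)$. This tends to zero when $q\le L\le q^2/(9\ln q)$. Apart from divisors of $N$, Singer and Bose rulers thus improve on the resolution of random patterns by at most a constant factor.

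### 3.3 Compressive estimates (sparse ambiguities)

A missed residue modulo a divisor of $L$ gives a sparse ambiguity at $L$ itself.

**Corollary 1.** *Let $C$ be a Singer or Bose ruler with $q$ sufficiently large, and let $L\ge7q^2/\ln q$ be a power of two. Then some spectrum with fewer than $7q^2/\ln q$ nonzero entries has the same correlations as another spectrum. In particular, $s(C)<7q^2/\ln q$.*

*Proof.* Let $k$ be the least power of two that is at least $7q^2/\ln q$. Then $k\mid L$. The Singer modulus is odd, and the largest power of two dividing $p^2-1$ is at most $2(p+1)$, so $k\nmid N$. By Theorem 1(b), $D$ misses a residue modulo $k$. One part of the null measure (4) has at most $k/2<7q^2/\ln q$ atoms. ∎

A weaker bound holds for all minimum-length rulers, however they are constructed.

**Proposition 1.** *Minimum-length Golomb rulers satisfy $s(C)\le(1/3+o(1))q^2$.*

*Proof.* The minimum length is $M=(1+o(1))q^2$ [11, 13]. Erdős and Freud [14] proved that Golomb rulers in $[0,M]$ with $(1+o(1))\sqrt M$ marks are asymptotically uniformly distributed. For small fixed $\varepsilon>0$, the number of lags in $(M/3,(1/3+\varepsilon)M]$ is therefore

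$$M\int_{1/3}^{1/3+\varepsilon}(1-t)\,dt+o(M)\le\tfrac23\varepsilon M+o(M).$$

So some integer $k$ in this interval is not a lag. Since $3k>M$, the set $D$ misses the residue $k$ modulo $2k$. The measure (4) then has $k$ atoms of each sign, and $s(C)<k$. ∎

Golay's patterns [5] have $s(C)\ge0.377q^2$ for large $q$. Minimum-length Golomb rulers are therefore asymptotically suboptimal for this guarantee.

### 3.4 Tradeoffs for arbitrary patterns

We now allow any integer pattern. Fix $s$ with $1\le s\le s(C)$, and put

$$\Delta=|D|-2s=2(n-s)+1.$$

Two families of null measures constrain the lags.

**Lemma 2.** *We have $n\ge s$, and the following hold.*

*(a) For each $h\ge2s$, at most $\Delta$ ordered pairs $(x,y)\in D^2$ satisfy $x+y=h$.*

*(b) For each $1\le k\le s$, at least $3k-|D|-6$ residue classes modulo $k$ meet $D$ in a set of the form $\{x,x+k\}$.*

*Proof.* (a) The even measures on $\{j/h:|j|\le s\}$ form a space of dimension $s+1$. By (3), none of them is a null measure. Their transforms at $x$ depend only on $\pm x \bmod h$, so $D$ meets at least $s+1$ of the sets $\{r,-r\}\subset\mathbb Z_h$. In particular, $n\ge s$.

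At most two of these sets are singletons, so $|D\bmod h|\ge2s$. If $x+y=h$ with $x,y\in D$, then $x-h\in D$. Thus $x$ is not the least element of $D$ in its class modulo $h$. There are at most $|D|-2s$ such $x$.

(b) Take a residue $r$ with $2r\not\equiv0\pmod k$. Suppose that its class contains at most two lags, and that they do not form a set $\{x,x+k\}$. Then they lie in $\{x,x+mk\}$ for some $x\equiv r$ and $m\ge2$. The function

$$\phi(y)=1_{\{y\equiv r\ (\mathrm{mod}\ k)\}}\,\sin\frac{\pi(y-x)}{mk}$$

vanishes on $D$. It is a linear combination of the exponentials $e(-y\theta)$ with $\theta\in\pm\frac1{2mk}+\frac1k\mathbb Z$.

Hence $\phi(y)+\phi(-y)$, being real and even, is the transform of a real even measure with at most $2k$ atoms. It vanishes on $D$ and equals $\sin(\pi/m)\ne0$ at $y=x+k$. This contradicts (3).

So each of at least $k-2$ classes has either the stated form or at least three lags. If $P$ of them have the stated form, then $|D|\ge3(k-2)-P$. ∎

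Part (b) forces many pairs of lags at distances just below $s$. Part (a) prevents the lags beyond $s$ from supplying many such pairs. Together they locate most of the lags.

**Theorem 2.** *Let $C$ be an integer pattern with $n$ positive lags, and let $1\le s\le s(C)$. Then at most $120(n-s+1)$ of the integers $1,\dots,s$ are not lags.*

*Proof.* Let $b$ be the number of missing integers. We must show that $b\le60(\Delta+1)$. Since $b\le s$, we may assume $b\ge1$ and $8\Delta\le s$. Define

$$Y=D\cap(s,\infty),\qquad a=|Y\cap(s,2s]|,\qquad B(k)=|\{y\in Y:y+k\in Y\}|.$$

Note that $|Y|=n-s+b\ge b$.

**Counting pairs.** Let $k=s-i$ with $0\le i<8\Delta$. The classes in Lemma 2(b) contain at least $2(3k-|D|-6)$ lags. At most $|D|-2|Y|$ of these lie in $[-s,s]$. One that lies in $Y$ is either at most $2s$ or has its partner in $Y$, so at most $a+2B(k)$ lie in $Y$. The same bound holds for $-Y$. Rearranging gives

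$$|Y|\le\tfrac32\Delta+6+3i+a+2B(s-i). \tag{7}$$

**Bounding $B$.** Let $R(h)$ count the ordered pairs in $Y^2$ with sum $h$. Lemma 2(a) gives $R(h)\le\Delta$. Counting the solutions of $y_1+y_2=y_3+y_4$ in two ways yields

$$2\sum_{k\ge1}B(k)^2\le\sum_hR(h)^2\le\Delta|Y|^2.$$

By the Cauchy–Schwarz inequality, the mean of $B(s-i)$ over the $8\Delta$ values of $i$ is at most $|Y|/4$. Averaging (7), we obtain

$$\tfrac12b\le\tfrac12|Y|\le\tfrac{27}2\Delta+\tfrac92+a. \tag{8}$$

**Bounding $a$.** Put $\tau=\min\{2b,s\}$. Write $a=a_1+a_2$, where $a_1$ counts the lags in $(s,s+\tau]$. Their pairwise sums take at most $2\tau$ values, so $a_1^2\le2\tau\Delta\le4b\Delta$.

If $\tau=s$, then $a_2=0$. Otherwise $\tau=2b$. For a lag $y\in(s+\tau,2s]$, the $2b$ integers $h-y$ with $2s<h\le2s+\tau$ lie in $[1,s]$, and at least $b$ of them are lags. Each gives two ordered pairs with sum $h$. Summing Lemma 2(a) over these $h$ gives $2ba_2\le2b\Delta$. In both cases,

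$$a\le2\sqrt{b\Delta}+\Delta.$$

Substitute this in (8) and put $z=\sqrt{b/(\Delta+1)}$. Then $z^2\le29+4z$, so $z^2\le(2+\sqrt{33})^2<60$. ∎

**Corollary 2.** *Every integer pattern with $q\ge2$ channels satisfies $q^2\ge2.0017\,s(C)$.*

*Proof.* We may assume $s=s(C)\ge1$. Put $\omega=3\pi/(2s+1)$, so that

$$\sum_{|x|\le s}\cos x\omega=-\frac1{\sin(\omega/2)}\le-\frac{4s}{3\pi}.$$

With $b$ as above,

$$q^2\ \ge\ q^2-\Big|\sum_{c\in C}e^{\mathrm ic\omega}\Big|^2=\sum_{c,c'\in C}\big(1-\cos(c-c')\omega\big)\ \ge\ 2s+\frac{4s}{3\pi}-4b.$$

The last step keeps one term for each lag in $[-s,s]$. Since $2n+2\le q^2$, Theorem 2 gives $4b\le240(q^2-2s)$. Hence $q^2-2s\ge4s/(723\pi)>0.0017s$. ∎

## 4 Examples

### 4.1 A seven channel sampler

The compressive example in [1] uses $C=\{1,3,4,11,17,22,26\}$ and $L=128$ for a 16-sparse spectrum. The positive lags are $1,\dots,25$ except for $12,17,20$ and $24$. The residue $12$ modulo $32$ is therefore missed.

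The positive part of (4) is the spectrum

$$v_l=\begin{cases}1,&l\equiv0\pmod{32},\\ 1/\sqrt2,&l\equiv\pm12\pmod{32},\\0,&\text{otherwise},\end{cases}$$

and the negative part is its shift by 16. These two 12-sparse spectra have disjoint supports and identical correlations. The recovery reported in [1] thus depends on the particular spectrum tested. Since the lags $1,\dots,11$ are present, $s(C)=11$, whereas (1) would allow 21.

### 4.2 Changing the period by one

At $L=N$, a Singer ruler covers every residue and meets the first bound in (1) with equality. At $L=N-1$ the same ruler has more equations than unknowns. Nevertheless, Theorem 1(a) gives

$$\frac{\operatorname{rank}\mathbf\Psi}{L}\longrightarrow1-\int_0^1t(1-t)\,dt=\frac56.$$

This also shows that the hypothesis $L\nmid N$ cannot be dropped.

## 5 Conclusion

Distinct lags do not by themselves deliver the tradeoffs in (1). At periods that do not divide their modulus, large Singer and Bose rulers lose at least a logarithmic factor in resolution. At power-of-two periods they lose the same factor in guaranteed sparsity.

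For integer patterns that must work at every period, the least number of channels for sparsity $s$ satisfies

$$2.0017s\le q^2\le(2.6458+o(1))s.$$

We do not expect the lower constant to be sharp, and we have not decided whether consecutive lags are asymptotically optimal. Corollary 2 does not cover patterns designed for a single $L$, or offsets off the Nyquist grid.

## 6 Appendix

We prove Lemma 1 using the following form of Weil's bound, due to Katz [15, Theorem 2]. Let $\alpha_0,\dots,\alpha_J$ be pairwise nonconjugate over $\mathbb F_p$, with degrees $d_i$. Let $\psi_i$ be characters of $\mathbb F_p(\alpha_i)^*$, not all trivial, and put $\psi_i(0)=0$. Then

$$\Big|\sum_{t\in\mathbb F_p}\prod_i\psi_i(t-\alpha_i)\Big|\le\Big(\sum_id_i-1\Big)\sqrt p. \tag{9}$$

Put $z_i=g^{t_i}$; these are distinct elements of $G$. Up to a factor of modulus one, the expression in Lemma 1 is the mean over $y\in G$ of

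$$F(y)=\chi_0(y)\prod_{i=1}^J\chi_i\big(\sigma(yz_i)\big).$$

Here the $\chi_i$ are characters of $G$, not all trivial, and $F(y)=0$ if some $yz_i$ is not generic.

**Bose rulers.** If only $\chi_0$ is nontrivial, its complete sum vanishes and the mean of $F$ is $O(J/p)$. Otherwise, write $y=u/t$ with $u\in G$ and $t\in\mathbb F_p^*$ independent and uniform. Put $u_i=uz_i$.

Each equation $u_i=u_j^p$, including the case $i=j$, prescribes $u^{p-1}$ and so has at most $p-1$ solutions. Discard these $u$, which form a fraction $O(J^2/p)$. For the remaining $u$,

$$\sigma(yz_i)=\frac{t-u_i^p}{u_i-u_i^p},\qquad\chi_0(y)=\chi_0(u)\overline{\chi_0(t)}.$$

The elements $\alpha_i=u_i^p$ have degree two and are pairwise nonconjugate. Applying (9) with $\alpha_0=0$ bounds the mean over $t$ by $O(J/\sqrt p)$.

**Singer rulers.** Lift the $z_i$ and $\chi_i$ to $K=\mathbb F_{p^3}$, and put $F(0)=0$. Define the $\mathbb F_p$-linear maps

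$$\ell_0(y)=y,\qquad \ell_i(y)=yz_i-(yz_i)^p\quad(1\le i\le J).$$

Since $\sigma(yz_i)=\ell_i(y)^p$, we have $F(y)=\prod_{i=0}^J\psi_i(\ell_i(y))$, where $\psi_0=\chi_0$ and $\psi_i=\chi_i^p$ for $i\ge1$. These characters are not all trivial, because $\gcd(p,N)=1$.

The maps $Y_m(y)=y^{p^m}$, $m\in\mathbb Z_3$, are linearly independent over $K$. The $3(J+1)$ conjugates of the $\ell_i$ are the linear forms

$$Y_m\qquad\text{and}\qquad z_i^{p^m}Y_m-z_i^{p^{m+1}}Y_{m+1}.$$

No two of them are proportional, because the elements $z_i^{p-1}$ are distinct.

Write $y=tu+u'$ with $u,u'\in K$ and $t\in\mathbb F_p$ independent and uniform, so that $y$ is uniform on $K$. For two different forms $\ell,\ell'$ in the list, the expression

$$\ell(u)\ell'(u')-\ell(u')\ell'(u)$$

is a nonzero polynomial of degree two in the six $\mathbb F_p$-coordinates of $(u,u')$. By the Schwartz–Zippel lemma, it vanishes with probability at most $2/p$. Also, $\ell_i(u)=0$ with probability at most $1/p$. Discard all these events, whose total probability is $O(J^2/p)$.

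For the remaining $(u,u')$, we have $\ell_i(y)=\ell_i(u)(t-\alpha_i)$ with $\alpha_i=-\ell_i(u')/\ell_i(u)$, and the $3(J+1)$ elements $\alpha_i^{p^m}$ are distinct. So the $\alpha_i$ have degree three and are pairwise nonconjugate. Again (9) bounds the mean over $t$ by $O(J/\sqrt p)$.

In both constructions the mean of $F$ is $O(J/\sqrt p+J^2/p)$, which proves Lemma 1. ∎
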